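\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{corollary}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{example}[defi]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\title{The minimax FDR of non-randomized multiple tests for conditionally valid, arbitrarily dependent null p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step down test of Gavrilov, Benjamini and Sarkar, with critical values $\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)}$, controls the false discovery rate (FDR) under independence. Benditkis and Janssen bounded its FDR under martingale dependence. Here the martingale assumption is removed. The true null p-values only have to be valid, on average, given the false ones, and their dependence among each other is arbitrary. We prove that the FDR is then at most $\alpha(1+\log(1/\alpha))$ for every $n$.

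Our main result shows that this is the exact asymptotic minimax value for non-randomized tests. Suppose that, in a class of i.i.d.\ models, the proportion of rejections of such tests is asymptotically at least some positive non-decreasing function of that of the Benjamini and Hochberg test at level $\alpha$. Then their worst case FDR is asymptotically at least $\alpha(1+\log(1/\alpha))$. The tests need not be monotone or of threshold form, and the proof uses Ramsey's theorem. The limit is not uniform in $\alpha$: in the same dependence model, a non-randomized enlargement of the linear step down test has FDR at most $26\cdot4^{\log^*n}\alpha$, where $\log^*$ is the iterated logarithm.
\end{abstract}

\tableofcontents

\section{Introduction}

The step up test of Benjamini and Hochberg \cite{BH} controls the false discovery rate (FDR) under independence and under positive regression dependence. Without a dependence assumption its level has to be divided by $\sum_{i\le n}1/i\approx\log n$, see Benjamini and Yekutieli \cite{BY}. Under independence, on the other hand, the linear critical values leave room for improvement. Gavrilov et al.\ \cite{GBS} proved FDR control for the step down test based on
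\begin{align}\label{betas}
\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)},\quad i\le n,
\end{align}
which is a finite sample version of the asymptotically optimal rejection curve of Finner et al.\ \cite{FDR}.

Benditkis and Janssen \cite{BJ} asked how much dependence this test can bear. Their Theorem 14 gives $\FDR\le\alpha/(1-\alpha)$ if, given the false p-values, the normalized empirical process of the true ones is a martingale. When the martingale property is dropped and only its consequence for the conditional mean is kept, one arrives at a classical model. The true p-values are valid given the false ones, and nothing is known about their joint distribution.

In this model Lehmann and Romano \cite{LR} controlled tail probabilities of the false discovery proportion. Benjamini and Liu \cite{BL} and Romano and Shaikh \cite{RS} obtained FDR control for the step down test with critical values $n\alpha/(n-i+1)^2$, see also Blanchard and Roquain \cite{BR}. These values are of the Bonferroni order $1/n$ for all $i\le n/2$. This leaves the question of which FDR can be guaranteed by a test with the power of Benjamini and Hochberg, and by which test.

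We answer both parts of the question, for non-randomized tests and $n\to\infty$, in terms of the increasing function
\begin{align}\label{L}
L(\alpha)=\alpha\Big(1+\log\frac1\alpha\Big)=\int_0^1\min\Big(1,\frac\alpha x\Big)\,dx,\quad 0<\alpha\le1.
\end{align}
\begin{itemize}
\item In this model the step down test based on (\ref{betas}) has $\FDR\le L(\alpha)$ for every $n$ (Theorem~\ref{upper}).
\item Every sequence of non-randomized tests which meets a weak power requirement at level $\alpha$, condition (P) below, has asymptotic worst case FDR at least $L(\alpha)$ (Theorem~\ref{lower}). Thus the test of Gavrilov et al.\ is asymptotically minimax, and its adaptation to the number of true nulls costs nothing in the worst case.
\end{itemize}

For linear critical values the upper bound $L(\alpha)$ follows by integrating the tail bound given by the argument of \cite{LR}. That route is closed for (\ref{betas}), since $\beta_n\to1$. We use instead the idea of \cite{BJ} to split off the expected number of false rejections. The function $L$ also appears in Su \cite{Su}, as a bound for the Benjamini and Hochberg test in the complementary model, where the true p-values are positively dependent among each other and the false ones are arbitrary.

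The sharpness results of Hommel \cite{Ho}, Guo and Rao \cite{GR} and Su \cite{Su} concern step up or step down tests. They do not exclude better tests of a different form, and closure arguments have recently improved several classical procedures, see Xu et al.\ \cite{Xu} and Goeman \cite{Go}. Theorem~\ref{lower} makes no assumption on the form of the test. Its proof uses Ramsey's theorem to force an arbitrary rule to behave regularly on a subset of its inputs. This device is known from computer science, see Moran et al.\ \cite{MSM} and Alon et al.\ \cite{ALMM}.

The notation is fixed below. Section~\ref{secSD} treats step down tests, and Section~\ref{secall} contains the lower bound and the minimax theorem. Section~\ref{secfin} shows that the minimax limit is approached very slowly when $\alpha$ is small. All proofs are given in Section~\ref{secproofs}, and the Appendix lists examples of the model.

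\medskip
\noindent{\bf Basics.}
Let $p=(p_1,\dots,p_n)\in[0,1]^n$ be the p-values of $n$ null hypotheses, with order statistics $p_{1:n}\le\dots\le p_{n:n}$. A \emph{model} consists of a distribution of $p$ and a partition of $\{1,\dots,n\}$ into the sets $I_0$ of true and $I_1$ of false nulls, of sizes $n_0\ge1$ and $n_1$. We write $f=(p_i)_{i\in I_1}$ and, for $t\ge0$,
\[
V(t)=\sum_{i\in I_0}\1(p_i\le t),\qquad S(t)=\sum_{i\in I_1}\1(p_i\le t),\qquad R(t)=V(t)+S(t).
\]

A \emph{test} is a Borel map $\phi:[0,1]^n\to\{0,1\}^n$, so tests are non-randomized throughout. A test is \emph{symmetric} if permuting the p-values permutes its decisions accordingly. It makes $R=\sum_i\phi_i$ rejections, of which $V=\sum_{i\in I_0}\phi_i$ are false, and $\FDR=\E[V/R]$ with $0/0=0$. The level $\alpha$ lies in $(0,1)$.

\begin{defi}
Let $0=\alpha_0<\alpha_1\le\dots\le\alpha_n$. The step down (SD) test with these critical values determines the largest $R\in\{0,\dots,n\}$ with $p_{j:n}\le\alpha_j$ for all $1\le j\le R$. It rejects the $R$ hypotheses with $p_i\le\alpha_R$.
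\end{defi}

Our only distributional assumption is conditional validity in the mean:
\begin{itemize}
\item[(C)] $\E[V(t)\mid f]\le n_0t$ almost surely, for all $t\ge0$.
\end{itemize}
The \emph{worst case FDR} of $\phi$, denoted by $\FDR^*(\phi)$, is the supremum of its FDR over all models with (C).

\begin{remark}\label{remC}
\begin{itemize}
\item[(a)] By conditioning on $f$, it suffices to take the supremum over models with deterministic $f$.
\item[(b)] The assumption of \cite{LR,RS} is $P(p_i\le t\mid f)\le t$ for each $i\in I_0$, which implies (C). Conversely, a model with (C) acquires this property when its true p-values are permuted uniformly at random, cf.\ \cite[Remark 7]{BJ}. For a symmetric test the permutation changes neither $V$ nor $R$. Hence, for symmetric tests, $\FDR^*$ is also the supremum over models whose true p-values are individually valid and independent of the false ones.
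\end{itemize}
\end{remark}

\section{Results for step down tests}\label{secSD}

We consider SD tests with critical values
\begin{align}\label{cv}
0<\alpha_i\le\frac{i\alpha}{n-(i-1)(1-\alpha)},\quad 1\le i\le n.
\end{align}
Both the $\beta_i$ and the linear values $i\alpha/n$ satisfy (\ref{cv}). The next example shows which kind of result can be hoped for.

\begin{example}
If $I_1=\emptyset$, then (C) does not restrict the dependence. By Hommel \cite{Ho} the FDR of the linear step up test can then be as large as $\min(1,\alpha\sum_{i\le n}1/i)$, which equals one for large $n$. For the SD test based on (\ref{betas}), Example 4 of \cite{BJ} satisfies (C) and has $\FDR>\alpha$.
\end{example}

\subsection{A truncated bound for the expected number of false rejections}

Put $\kappa=1-\alpha$ and $\zeta=n_0/n$. In \cite{BJ} the FDR is written as a combination of $\E[V/\beta_R]$ and $\E[V]$, and the two terms are bounded separately. Under general dependence the worst case of $\E[V]$ was studied by Gordon \cite{Gor}. To reach the sharp constant we use the decomposition only on the event where $R$ is below a suitable quantile.

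Let $f$ be deterministic. On an enlarged probability space let $W$ be a random variable which, given $p$ with $R=r$, is uniform on $(P(R>r),P(R\ge r)]$. Then $W$ is uniform on $(0,1]$.

\begin{lemma}\label{enfr}
Assume (C) with deterministic $f$, and consider an SD test with (\ref{cv}).
\begin{itemize}
\item[(a)] Almost surely, $\dfrac VR\le\dfrac{\alpha\zeta}W+\kappa\dfrac Vn$.
\item[(b)] There is an $x\in[0,1]$ such that $u=\alpha\zeta/(1-\kappa x)^2$ and $s=S(\alpha_{\lceil nx\rceil})/n$ satisfy $u\le1$,
\[
\frac VR\le1-s\ \text{ on }\{W\le u\},\qquad \E[V\,\1(W>u)]\le nu\,(s-\kappa x^2).
\]
\end{itemize}
\end{lemma}

\subsection{The FDR bound}

The two bounds in Lemma~\ref{enfr}(b) move in opposite directions as $s$ varies. This leads to the following result.

\begin{theorem}\label{upper}
Under (C), every SD test with critical values (\ref{cv}), in particular the test based on (\ref{betas}), satisfies
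\[
\FDR\le\alpha\Big(1+\log\frac1\alpha\Big)\quad\text{for all }n\text{ and all }\alpha\in(0,1).
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] The proof uses (C) only at $t=\alpha_0,\dots,\alpha_n$.
\item[(b)] The choice $\alpha=0.0087$ guarantees $\FDR\le0.05$, and $\alpha=0.0204$ guarantees $\FDR\le0.1$, whatever $n$ is. For the target $0.05$, the correction of \cite{BY}, which does not need (C), leads to the level $0.0051$ at $n=10^4$ and $0.0035$ at $n=10^6$.
\end{itemize}
\end{remark}

\section{Results for arbitrary non-randomized tests}\label{secall}

A lower bound for the FDR needs a power requirement. Ours refers to independent p-values only.

Let $\mathcal F_\alpha$ be the set of continuous distribution functions $F$ on $[0,1]$ with $F(0)=0$ and $F(t)/t\to\infty$ as $t\downarrow0$, for which there is a $t_F\in(0,1)$ with
\[
F(t)>t/\alpha\ \text{ on }(0,t_F),\qquad F(t)<t/\alpha\ \text{ on }(t_F,1].
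\]
Let $P_F$ refer to i.i.d.\ p-values with distribution function $F$. The class $\mathcal F_\alpha$ contains the usual Gaussian two group mixtures. It also contains mixtures with conservative true p-values, and our proof uses these. By the Glivenko--Cantelli theorem, the Benjamini and Hochberg test at level $\alpha$ has $R/n\to t_F/\alpha$ under $P_F$.

For a sequence of tests $\phi^{(n)}$ of $n$ hypotheses we introduce the condition
\begin{itemize}
\item[(P)] There is a non-decreasing function $g:(0,1)\to(0,1)$ such that
\[
P_F\big(R/n\ge g(t_F)\big)\to1\quad\text{for every }F\in\mathcal F_\alpha.
\]
\end{itemize}
The function $g$ may be as small as $t/1000$ or $e^{-1/t}$. Moreover, (P) does not say which hypotheses are to be rejected.

Let $\Phi_n(\alpha)$ be the set of tests which, for every $p$, make at least as many rejections as the SD test with critical values $i\alpha/(n+1)$. It contains the linear step up and step down tests at level $\alpha$ and the SD test based on (\ref{betas}).

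\begin{lemma}\label{power}
Every sequence $\phi^{(n)}\in\Phi_n(\alpha)$ satisfies (P).
\end{lemma}

We now state the main result.

\begin{theorem}\label{lower}
Let $(\phi^{(n)})$ be a sequence of non-randomized tests with (P), and let $\delta>0$. For every sufficiently large $n$ there is a model with (C) and deterministic $f$ in which $\phi^{(n)}$ satisfies
\begin{align}\label{tail}
P\Big(\frac VR\ge x-\delta\Big)\ge(1-\delta)\min\Big(1,\frac\alpha x\Big)\quad\text{for all }x\in(0,1].
\end{align}
Consequently,
\[
\liminf_{n\to\infty}\FDR^*(\phi^{(n)})\ge\alpha\Big(1+\log\frac1\alpha\Big).
\]
If the tests are symmetric, the true p-values of the model can be chosen individually valid.
\end{theorem}

Together with Theorem~\ref{upper} this determines the limit of the minimax risk
\[
\rho_n(\alpha)=\inf_{\phi\in\Phi_n(\alpha)}\FDR^*(\phi).
\]

\begin{corollary}\label{minimax}
For every $\alpha\in(0,1)$ we have $\rho_n(\alpha)\le L(\alpha)$ and $\rho_n(\alpha)\to L(\alpha)$. The worst case FDR of the SD test based on (\ref{betas}) converges to $L(\alpha)$ as well. This test is therefore asymptotically minimax among all sequences of non-randomized tests with (P).
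\end{corollary}

\begin{remark}
\begin{itemize}
\item[(a)] The whole distribution in (\ref{tail}) is sharp. By (\ref{markov}) below, the linear SD test satisfies $P(V/R\ge x)\le\alpha/x$ under (C).
\item[(b)] Theorem~\ref{lower} covers tests which choose their level from the data or extract random numbers from the digits of the p-values. It makes no claim about tests with external randomization, such as those of Xu and Ramdas \cite{XR}.
\item[(c)] The values of $n$ produced by the proof are of tower type. Corollary~\ref{minimax} does not assert optimality at moderate $n$.
\end{itemize}
\end{remark}

\section{Finite sample results on the correction factor}\label{secfin}

Under arbitrary dependence a single factor of order $\log n$ corrects all levels $\alpha$. In our model, and with the step down benchmark, the corresponding quantity is
\[
c_n=\sup_{0<\alpha<1}\rho_n(\alpha)/\alpha .
\]
Let $\log^*n$ be the number of times $\log_2$ must be applied to $n$ to obtain a value at most one.

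\begin{theorem}\label{logstar}
For all $n$ and $\alpha$ there is a symmetric non-randomized test which rejects every hypothesis rejected by the SD test with critical values $i\alpha/n$, and which has $\FDR\le26\cdot4^{\log^*n}\alpha$ under (C). Moreover,
\[
c_n\to\infty\qquad\text{and}\qquad c_n\le26\cdot4^{\log^*n}.
\]
\end{theorem}

Thus $c_n$ is unbounded, but it grows more slowly than any fixed iterate of the logarithm. The constant is too large for practical use. The theorem does show that tower type sample sizes cannot be avoided in Corollary~\ref{minimax} as $\alpha\downarrow0$, since $\rho_n(\alpha)\ge L(\alpha)/2$ forces $4^{\log^*n}\ge\log(e/\alpha)/52$.

\section{Proofs and technical lemmas}\label{secproofs}

\begin{proof}[Proof of Lemma \ref{enfr}]
(a) For $r\ge1$ the number $d_r=r-S(\alpha_r)$ is deterministic. We have $V=d_r$ on $\{R=r\}$, and $V(\alpha_r)\ge d_r$ on $\{R\ge r\}$. Hence $d_rP(R\ge r)\le n_0\alpha_r$ by (C). This step goes back to \cite{LR}. Since $W\le P(R\ge r)$ on $\{R=r\}$, we get
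\begin{align}\label{markov}
V\le n_0\alpha_R/W.
\end{align}
For $R\ge1$, (\ref{cv}) now gives $\frac VR\big(1-\kappa\frac{R-1}n\big)\le\alpha\zeta/W$, which implies (a). The case $R=0$ is trivial.

(b) The function $u(y)=\alpha\zeta/(1-\kappa y)^2$ is continuous and increasing on $[0,1]$. The function $y\mapsto P(R\ge ny)$ is left continuous and non-increasing, and it equals one at $y=0$. So there is a largest $x\in[0,1]$ with $u(x)\le P(R\ge nx)$. With $u=u(x)$ we have
\[
P(R>nx)\le u\le P(R\ge nx),
\]
where the first inequality is trivial for $x=1$ and follows by letting $y\downarrow x$ otherwise.

Put $k=\lceil nx\rceil$. By the definition of $W$, we have $R\ge k$ on $\{W\le u\}$ and $R\le k$ on $\{W>u\}$. On the first event at least $S(\alpha_k)=ns$ false nulls are rejected, so $V/R\le1-s$. Furthermore,
\[
V(\alpha_k)\ge V\,\1(W>u)+(k-ns)\,\1(W\le u).
\]
Since $k-1<nx$, (C) and (\ref{cv}) give
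\[
\E[V(\alpha_k)]\le\frac{k\alpha\zeta}{1-\kappa x}=ku(1-\kappa x).
\]
Therefore $\E[V\1(W>u)]\le u(ns-\kappa xk)\le nu(s-\kappa x^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $f$ is deterministic. Take $x,u,s$ from Lemma~\ref{enfr}(b) and put $s_0=\kappa x^2$. The expectation in that lemma is non-negative and $ns\le n_1$, so
\[
s_0\le s\le1-\zeta.
\]
On $\{W\le u\}$ we use $V/R\le1-s$, and on $\{W>u\}$ we use part (a). This gives
\begin{align}\label{split}
\FDR\le u(1-s)+\alpha\zeta\log\frac1u+\kappa u(s-s_0)\le u(1-s_0)+\alpha\zeta\log\frac1u .
\end{align}
If $u\le\alpha$, then $\alpha\zeta\le u$ shows that the right side is at most $L(u)\le L(\alpha)$.

Now let $u>\alpha$, which forces $x>0$. Put $y=\alpha/u\in[\alpha,1)$ and $z=\sqrt{(1-s_0)/s_0}$. From (\ref{split}) and $\zeta\le1-s_0$ we obtain
\[
\FDR\le\alpha(1-s_0)\Big(\frac1y+\log y+\log\frac1\alpha\Big).
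\]
It therefore suffices to prove
\begin{align}\label{goal}
z^2\Big(\frac1y-1+\log y\Big)\le1+\log\frac1\alpha .
\end{align}

We have $\kappa x=\sqrt{\kappa s_0}$ and $(1-\kappa x)^2=y\zeta\le y(1-s_0)$. Hence $1\le\sqrt{y(1-s_0)}+\sqrt{\kappa s_0}$. Dividing by $\sqrt{s_0}$ and squaring gives $1+z^2\le(z\sqrt y+\sqrt\kappa)^2$, that is,
\[
(1-y)z^2-2z\sqrt{\kappa y}+\alpha\le0 .
\]
It follows that $(1-y)z\le\sqrt{\kappa y}+\sqrt{y-\alpha}$, and so
\[
(1-y)^2z^2\le2(\kappa y+y-\alpha)\le4y-\alpha(1+y).
\]
The elementary inequality $\log y\le-2(1-y)/(1+y)$ on $(0,1]$ yields
\[
\frac1y-1+\log y\le\frac{(1-y)^2}{y(1+y)}.
\]
Thus the left side of (\ref{goal}) is at most $\frac4{1+y}-\frac\alpha y$. By the Cauchy--Schwarz inequality,
\[
4=\big((2-\sqrt\alpha)+\sqrt\alpha\big)^2\le(1+y)\Big((2-\sqrt\alpha)^2+\frac\alpha y\Big).
\]
With $\eta=1-\sqrt\alpha$ we conclude that
\[
\frac4{1+y}-\frac\alpha y\le(1+\eta)^2\le1-2\log(1-\eta)=1+\log\frac1\alpha.\qedhere
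\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{power}]
We verify (P) with $g(t)=t$ for the SD test with critical values $\alpha v_i$, where $v_i=i/(n+1)$. Write $p_{i:n}=F^{-1}(U_{i:n})$ with uniform order statistics $U_{i:n}$. Then $p_{i:n}\le\alpha v_i$ if and only if $U_{i:n}\le F(\alpha v_i)$.

Fix $c>1$ and $v^*\in(t_F,t_F/\alpha)$. Choose $\eta\in(0,v^*)$ with $F(\alpha v)\ge cv$ for $v\le\eta$. The variables $U_{i:n}/v_i$ are successive averages of exchangeable normalized spacings, so they form a reverse martingale with mean one. By Doob's inequality, $U_{i:n}\le cv_i$ holds for all $i$ with probability at least $1-1/c$. On this event all comparisons with $v_i\le\eta$ are passed.

On $[\eta,v^*]$ the function $F(\alpha v)-v$ has a positive minimum, while $\max_i|U_{i:n}-v_i|\to0$ in probability. So the comparisons with $\eta\le v_i\le v^*$ are passed with probability tending to one. Hence $\liminf_n P_F(R/n\ge t_F)\ge1-1/c$, and $c$ was arbitrary.
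\end{proof}

For the lower bound we use Ramsey's theorem \cite{Ra} in the following form. For every $m$ there is an $M$ with this property: whenever the $m$-element subsets of an $M$-element set are coloured with $m+1$ colours, some subset of size $m(m+1)$ has all its $m$-element subsets of the same colour.

The idea is to present the test with data whose density falls in $m$ small steps at widely separated scales. The colour records the height of the density at the scale where the test makes its rejections. On a set of scales with constant colour, the test acts like a linear test with a fixed level. We can then move its rejections to any scale we like.

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $g(t)\le t$. Fix $\lambda>1/\alpha$, an integer $m$ with $\mu:=m/\lambda\ge3$, and $\varepsilon\in(0,\alpha)$. With $M$ as above, define scales $0<\theta_0<\dots<\theta_M$ by
\[
\theta_M=\frac\varepsilon{2\lambda},\qquad\theta_{i-1}=\varepsilon^3g(\theta_i)\le\varepsilon^3\theta_i .
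\]
Let $\mathcal L$ be the set of tuples $\ell=(\ell_1>\dots>\ell_m)$ with entries in $\{\theta_1,\dots,\theta_M\}$. None of these objects depends on $n$.

\emph{Step 1: a coupling of i.i.d.\ models.}
Let $X_i,Y_i,J_i$, $i\le n$, be independent and uniformly distributed on $(0,1/\lambda)$, $(\alpha,1)$ and $\{1,\dots,m\}$, respectively. Put $\tilde X_i=\min(X_i,X_i^2/\theta_0)$ and, for $\ell\in\mathcal L$,
\[
p_i^\ell=\begin{cases}\tilde X_i&\text{if }X_i\le\ell_{J_i},\\ Y_i&\text{otherwise.}\end{cases}
\]
The coordinates of $p^\ell$ are i.i.d. Their distribution function $F_\ell$ equals $\lambda\sqrt{\theta_0t}$ on $[0,\theta_0]$ and $\mu^{-1}\sum_j\min(t,\ell_j)$ on $[\theta_0,\alpha]$, and it is affine on $[\alpha,1]$. The ratio $F_\ell(t)/t$ tends to infinity at zero, is at least $\lambda$ on $(0,\ell_m]$, and is strictly decreasing on $[\ell_m,\alpha]$. Also $F_\ell(\alpha)<1$. Thus $F_\ell\in\mathcal F_\alpha$ and $t_{F_\ell}>\ell_m$.

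Let $nr_\ell$ be the number of rejections of $\phi^{(n)}$ at $p^\ell$, and define
\[
Z_\ell=(\varepsilon r_\ell,\,r_\ell/\varepsilon],\qquad q(\ell)=\#\{j:\ell_j>\varepsilon r_\ell\}\in\{0,\dots,m\}.
\]
For $\ell,\gamma\in\mathcal L$ and integers $k\ge1$, $q\ge0$ put
\[
G_{\ell,\gamma}(t)=P(X_1>\gamma_{J_1},\,p_1^\ell\le t),\qquad\pi(k,q)=\min\Big(1,\frac{k-1}{\max(q-1,1)}\Big).
\]
We claim that, with probability tending to one, the following hold for all $\ell,\gamma\in\mathcal L$ and all $k\le m$.
\begin{itemize}
\item[(i)] $r_\ell\ge g(\ell_m)$.
\item[(ii)] $\#\{i:X_i\le t\}\le2\lambda nt$ for all $t\ge\theta_0$.
\item[(iii)] $\#\{i:X_i>\gamma_{J_i},\,p_i^\ell\le t\}\le n\big(G_{\ell,\gamma}(t)+\varepsilon t\big)$ for all $t\in[0,1]$.
\item[(iv)] At most $\big(\pi(k,q(\ell))+\varepsilon\big)nr_\ell$ indices $i$ are rejected at $p^\ell$ and satisfy $p_i^\ell\in Z_\ell$, $X_i\le\ell_{J_i}$ and $J_i<k$.
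\end{itemize}
As $\mathcal L$ is finite, it suffices to treat fixed $\ell,\gamma,k$. Property (i) follows from (P). Properties (ii) and (iii) follow from the Glivenko--Cantelli theorem, since the count in (iii) vanishes for $t\le\theta_1$.

For (iv) we condition on $p^\ell$. This fixes the rejected set, $Z_\ell$ and $q(\ell)$. It also fixes the set of indices with $X_i\le\ell_{J_i}$, which are those with $p_i^\ell<\alpha$. For these indices the $J_i$ are conditionally independent, and $J_i$ is uniform on the non-empty set $\{j:\ell_j\ge p_i^\ell\}$. The interval $Z_\ell$ contains at most one scale, so this set has at least $q(\ell)-1$ elements when $p_i^\ell\in Z_\ell$. The count in (iv) is therefore a sum of at most $nr_\ell$ conditionally independent indicators with means at most $\pi(k,q(\ell))$. If $r_\ell\ge g(\ell_m)$, Chebyshev's inequality bounds the conditional probability that (iv) fails by $1/(4\varepsilon^2ng(\theta_1))$. This proves the claim.

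From now on let $n$ be large, and \emph{fix one realization} of $(X_i,Y_i,J_i)_{i\le n}$ with (i)--(iv). All vectors $p^\ell$ are then deterministic.

\emph{Step 2: the choice of scales.}
Apply Ramsey's theorem to the colouring $\ell\mapsto q(\ell)$. We get a set $H\subset\{\theta_1,\dots,\theta_M\}$ of size $m(m+1)$ all of whose tuples have the same colour $q$. Put $Q=\min(q+1,m)$. For $j\le m$ let $\gamma_j$ be the $j(m+1)$-th largest element of $H$, and put $\gamma_0=\alpha$. Then $\gamma=(\gamma_1,\dots,\gamma_m)\in\mathcal L$, and each interval $(\gamma_j,\gamma_{j-1})$ contains $m$ elements of $H$.

For $k=1,\dots,Q$ choose a tuple $\ell^k$ from $H$ with
\[
\ell^k_j\in(\gamma_k,\gamma_{k-1})\ \text{ for }k\le j\le Q,\qquad\ell^k_j=\gamma_j\ \text{ otherwise.}
\]
In particular $\ell^k_j\ge\gamma_j$ for all $j$. Write $p^k$, $r_k$ and $G_k$ for $p^{\ell^k}$, $r_{\ell^k}$ and $G_{\ell^k,\gamma}$. We have
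\begin{align}\label{push}
\varepsilon r_k\ge\gamma_k,\quad k\le Q.
\end{align}
Indeed, if $q<m$, then $q(\ell^k)=q$ gives $\varepsilon r_k\ge\ell^k_{q+1}=\ell^k_Q>\gamma_k$. If $q=m$, write $\ell^k_m=\theta_i$. Then $\gamma_k\le\theta_{i-1}=\varepsilon^3g(\theta_i)\le\varepsilon r_k$ by (i).

\emph{Step 3: the model.}
Let $B=\{i:X_i\le\gamma_{J_i}\}$. For $i\in B$ we have $p_i^k=\tilde X_i$ for every $k$. Let $D_k$ be the set of those $i\in B$ which are rejected at $p^k$ and have $\tilde X_i>r_k/\varepsilon$. Define
\[
I_1=B\setminus\bigcup_{k\le Q}D_k,\qquad I_0=\{1,\dots,n\}\setminus I_1 .
\]
By (ii), $|B|\le2\lambda n\theta_M=\varepsilon n$, so $n_0\ge(1-\varepsilon)n$.

Let $K$ be a random index in $\{1,\dots,Q\}$ with
\[
P(K\le k)=\min\Big(1,\frac\mu{Q-k+1}\Big).
\]
Independently of $K$, with probability $\omega=(1-\varepsilon)/(1+(m+1)\varepsilon)$, let $p=p^K$. With the remaining probability let $p_i=\tilde X_i$ on $I_1$ and $p_i=1$ on $I_0$. The false p-values of this model are deterministic.

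We check (C). On $[0,\alpha]$ the function $G_k$ has the density
\[
\mu^{-1}\#\{j:\ k\le j\le Q,\ \gamma_j<t\le\ell^k_j\},
\]
which vanishes for $t\le\gamma_Q$. Let $t\in(\gamma_i,\gamma_{i-1}]$ with $i\le Q$. Only indices $j\ge i$ can contribute, so the density is at most $(Q-i+1)/\mu$. It is zero if $k>i$, because then $\ell^k_j<\gamma_{k-1}\le\gamma_i$ for $j\ge k$. By the choice of $K$, the function $\E[G_K]$ thus has density at most one on $[0,\alpha]$. It is affine on $[\alpha,1]$ and at most one at $t=1$. Hence $\E[G_K(t)]\le t$ on $[0,1]$.

Each $D_k$ contributes at most $nr_k\1(t>r_k/\varepsilon)\le\varepsilon nt$ to $V(t)$. Together with (iii) we get, for $t<1$,
\[
\E[V(t)]\le\omega(1+\varepsilon+m\varepsilon)nt=(1-\varepsilon)nt\le n_0t .
\]
For $t\ge1$ condition (C) is trivial.

\emph{Step 4: the false discovery proportion.}
Let $i\in I_1$ be rejected at $p^k$. Since $i\notin D_k$, we have $\tilde X_i\le r_k/\varepsilon$. As $\varepsilon r_k\ge\theta_0$, property (ii) shows that at most $2\lambda\varepsilon nr_k$ of these indices have $\tilde X_i\le\varepsilon r_k$. The others have $p_i^k\in Z_{\ell^k}$ and, by (\ref{push}),
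\[
\gamma_k<X_i\le\gamma_{J_i}\le\ell^k_{J_i}.
\]
So they satisfy $J_i<k$ and are counted in (iv). At $p=p^k$ we thus obtain
\begin{align}\label{fdp}
\frac VR\ge1-\pi(k,q)-(2\lambda+1)\varepsilon .
\end{align}

If $Q\le\mu$, then $K=1$ and $\pi(K,q)=0$. Now let $Q>\mu\ge3$. Since $q-1\ge Q-2$, we have $\pi(k,q)\le(k+1)/Q$. Given $x\in(0,1]$, put $j=\max(1,\lfloor Qx\rfloor)$. Because $Q\le m$, the event $\{K\le Q-j+1\}$ has probability
\[
\min(1,\mu/j)\ge\min\big(1,1/(\lambda x)\big).
\]
On this event $1-\pi(K,q)\ge(j-2)/Q\ge x-3/\mu$. In both cases (\ref{fdp}) yields
\[
P\Big(\frac VR\ge x-\frac{3\lambda}m-(2\lambda+1)\varepsilon\Big)\ge\frac\omega{\lambda\alpha}\min\Big(1,\frac\alpha x\Big),\quad x\in(0,1].
\]
Choosing first $\lambda$ close to $1/\alpha$, then $m$ large and finally $\varepsilon$ small proves (\ref{tail}).

Integration over $x$ gives $\FDR+\delta\ge(1-\delta)L(\alpha)$, see (\ref{L}). The statement on symmetric tests follows from Remark~\ref{remC}(b).
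\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
The SD test based on (\ref{betas}) belongs to $\Phi_n(\alpha)$, and it has $\FDR^*\le L(\alpha)$ by Theorem~\ref{upper}. Choose $\phi^{(n)}\in\Phi_n(\alpha)$ with $\FDR^*(\phi^{(n)})\le\rho_n(\alpha)+1/n$. Lemma~\ref{power} and Theorem~\ref{lower} give $\liminf_n\rho_n(\alpha)\ge L(\alpha)$. Both limits follow, and the last assertion is then Theorem~\ref{lower}.
\end{proof}

The test of Theorem~\ref{logstar} runs SD tests at several levels and selects a threshold between their stopping points in a stable way. The selection rule adapts the recursion on a binary tree which is used for the interior point problem in differential privacy, see Bun et al.\ \cite{BNSV}. We say that $z=(z_1,\dots,z_{m+1})$ \emph{interlaces} $x=(x_1,\dots,x_m)$ if $z_j\le x_j\le z_{j+1}$ for all $j\le m$.

\begin{lemma}\label{select}
Let $N_0=2$ and $N_{d+1}=2^{N_d}-1$. For $d\ge0$ and $m=2^d$ there is an integer valued map $\psi_d$ on the non-decreasing vectors $x\in\{0,\dots,N_d\}^m$ with the following properties.
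\begin{itemize}
\item[(a)] $x_1\le\psi_d(x)\le x_m$.
\item[(b)] For each $z\in\{0,\dots,N_d\}^{m+1}$, the map $\psi_d$ takes at most $3^{d+1}$ values on the vectors interlaced by $z$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{select}]
Take $\psi_0(x)=x_1$. Suppose that $\psi_d$ is given, and let $m=2^d$. A \emph{block of height $h$} is a set $\{b2^h,\dots,(b+1)2^h-1\}$ with an integer $b\ge0$. Its \emph{marked points} are its two end points and, if $h\ge1$, the first point of its upper half. For an integer interval $A\subset\{0,\dots,N_{d+1}\}$ let $h(A)\in\{0,\dots,N_d\}$ be the least height of a block containing $A$. This number is non-decreasing in $A$.

For a non-decreasing $x\in\{0,\dots,N_{d+1}\}^{2m}$ put $A_j=[x_{m+1-j},x_{m+j}]$, $j\le m$, and
\[
h=\psi_d\big(h(A_1),\dots,h(A_m)\big).
\]
Since $h\ge h(A_1)$, there is a block $C$ of height $h$ containing $A_1$. The interval $A_m=[x_1,x_{2m}]$ contains a marked point of $C$. Indeed, if $A_m\not\subset C$, it contains an end point of $C$. If $A_m\subset C$, then $h=h(A_m)$, so either $h=0$ or $A_m$ meets both halves of $C$. Let $\psi_{d+1}(x)$ be the smallest marked point of $C$ in $A_m$. Then (a) holds.

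Suppose that $z$ interlaces $x$, and put $A'_j=[z_{m+2-j},z_{m+j}]$, $j\le m+1$. Then $A'_j\subset A_j\subset A'_{j+1}$, so $(h(A'_j))_j$ interlaces $(h(A_j))_j$. For fixed $z$ the height $h$ thus takes at most $3^{d+1}$ values. Since $z_{m+1}\in A_1\subset C$, the block $C$ is determined by $h$ and $z$. It has at most three marked points, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{logstar}]
Let $d=\log^*n$ and $m=2^d$. By induction $N_d$ exceeds the tower of $d$ twos. Hence $N_d\ge n+1$ and $2^{N_d}\ge2(n+1)$. For $j\le m+1$ put
\[
\lambda_j=\frac1\alpha\Big(1-\frac{j-1}{2m}\Big)\in\Big[\frac1{2\alpha},\frac1\alpha\Big]
\]
and
\[
\sigma_j=\min\{t\ge0:R(t)+1\le\lambda_jnt\},\qquad T_j=\min\{t\ge0:S(t)+1\le\lambda_jnt\}.
\]
Both sequences are non-decreasing, and $\alpha/n\le T_j\le\sigma_j\le2\alpha(n+1)/n$. Thus $e(t)=\lceil\log_2(nt/\alpha)\rceil$ maps them into $\{0,\dots,N_d\}$. Our test rejects all hypotheses with $p_i\le\tau$, where
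\[
\tau=\frac\alpha n\,2^{\psi_d(e(\sigma_1),\dots,e(\sigma_m))}.
\]
It is symmetric, and $\sigma_1\le\tau<2\sigma_m$ by Lemma~\ref{select}(a).

Suppose that the linear SD test makes $r$ rejections. Then $R(t)\ge\lfloor nt/\alpha\rfloor$ for all $t<(r+1)\alpha/n$. So $\sigma_1\ge(r+1)\alpha/n$, and our test makes all of these rejections.

Next, $\tau/2<\sigma_m$ gives $R(\tau)+1\ge R(\tau/2)+1>n\tau/(4\alpha)$. Therefore
\begin{align}\label{eight}
\frac VR\le8\alpha\,\frac{V(\tau)}{n\tau}.
\end{align}

We may assume that $f$ is deterministic. Then so are the $T_j$. Let $E$ be the event that
\[
V(T_{j+1})\le(\lambda_j-\lambda_{j+1})nT_{j+1}=\frac{nT_{j+1}}{2m\alpha}\quad\text{for all }j\le m.
\]
By (C) and Markov's inequality, $P(E^c)\le2m^2\alpha$. On $E$ we have $R(T_{j+1})+1\le\lambda_jnT_{j+1}$, and hence $T_j\le\sigma_j\le T_{j+1}$. By Lemma~\ref{select}(b), on $E$ the threshold $\tau$ lies in a deterministic set $\mathcal T$ of at most $3^{d+1}$ points. Now (\ref{eight}) and (C) yield
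\[
\FDR\le2m^2\alpha+8\alpha\sum_{t\in\mathcal T}\frac{\E[V(t)]}{nt}\le(2\cdot4^d+24\cdot3^d)\alpha\le26\cdot4^d\alpha .
\]
The test belongs to $\Phi_n(\alpha)$, which proves the upper bound for $c_n$.

Finally, Corollary~\ref{minimax} gives $\liminf_nc_n\ge1+\log(1/\alpha)$ for every $\alpha$. Hence $c_n\to\infty$.
\end{proof}

\section*{Appendix. Examples of conditionally valid models}

In (a) and (b) below the true p-values are assumed to be marginally valid.

\begin{example}
\begin{itemize}
\item[(a)] (Two independent groups.) Condition (C) holds if $(p_i)_{i\in I_0}$ is independent of $f$. This covers one-sided and two-sided Gaussian tests with zero correlations between $I_0$ and $I_1$. The correlations within each group may have any size and sign.
\item[(b)] (Dirac configurations and strong signals.) If $p_i=0$ for all $i\in I_1$, then (C) holds for every joint distribution of the true p-values. An SD test does not change when p-values in $[0,\alpha_1]$ are replaced by zero. Under completely arbitrary dependence, Theorem~\ref{upper} therefore gives
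\[
\FDR\le L(\alpha)+P(p_i>\alpha_1\text{ for some }i\in I_1).
\]
\item[(c)] (Conditional super-martingale models.) Let $V(0)=0$, and let $(V(t)-n_0t)/(1-t)$, $t\in\{0,\beta_1,\dots,\beta_n\}$, be a super-martingale for a filtration in which $f$ is known at time zero. Then the inequality in (C) holds at these times. Thus Theorem~\ref{upper} covers the model of \cite[Theorem 14]{BJ}, where the stronger assumption gives the bound $\alpha/(1-\alpha)$.
\item[(d)] (Screening with a common response.) Consider an i.i.d.\ sample of a response and $n$ features, and let $p_i$ be a permutation p-value for the independence of feature $i$ and the response. Suppose that each null feature is independent of the vector formed by the response and the non-null features. Given the sample of that vector, the observations of a null feature are exchangeable, so (C) holds. The true and the false p-values share the response and need not be independent.
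\end{itemize}
\end{example}

\begin{thebibliography}{99}

\bibitem{ALMM} Alon, N., Livni, R., Malliaris, M. and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. \emph{Proc.\ 51st ACM Symposium on Theory of Computing}, 852--860.

\bibitem{BJ} Benditkis, J. and Janssen, A. (2016). Finite sample bounds for expected number of false rejections under martingale dependence with applications to FDR. arXiv:1608.02743.

\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{57}, 289--300.

\bibitem{BL} Benjamini, Y. and Liu, W. (1999). A distribution-free multiple test procedure that controls the false discovery rate. Technical report, Tel Aviv University.

\bibitem{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} \textbf{29}, 1165--1188.

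\bibitem{BR} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} \textbf{2}, 963--992.

\bibitem{BNSV} Bun, M., Nissim, K., Stemmer, U. and Vadhan, S. (2015). Differentially private release and learning of threshold functions. \emph{Proc.\ 56th IEEE Symposium on Foundations of Computer Science}, 634--649.

\bibitem{FDR} Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. \emph{Ann. Statist.} \textbf{37}, 596--618.

\bibitem{GBS} Gavrilov, Y., Benjamini, Y. and Sarkar, S. K. (2009). An adaptive step-down procedure with proven FDR control under independence. \emph{Ann. Statist.} \textbf{37}, 619--629.

\bibitem{Go} Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854.

\bibitem{Gor} Gordon, A. Y. (2012). A sharp upper bound for the expected number of false rejections. \emph{Statist. Probab. Lett.} \textbf{82}, 1507--1514.

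\bibitem{GR} Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} \textbf{138}, 3176--3188.

\bibitem{Ho} Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical J.} \textbf{25}, 423--430.

\bibitem{LR} Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} \textbf{33}, 1138--1154.

\bibitem{MSM} Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} \textbf{32}, 938--949.

\bibitem{Ra} Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proc. London Math. Soc. (2)} \textbf{30}, 264--286.

\bibitem{RS} Romano, J. P. and Shaikh, A. M. (2006). On stepdown control of the false discovery proportion. \emph{IMS Lecture Notes Monogr. Ser.} \textbf{49}, 33--50.

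\bibitem{Su} Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem{XR} Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

\bibitem{Xu} Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv preprint.

\end{thebibliography}

\end{document}
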